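# Maximal deviations and simultaneous confidence bands for local polynomial fits with FARIMA-GARCH errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend, or one of its derivatives, is estimated by local polynomial fitting under FARIMA-GARCH errors. We find the asymptotic distribution of the maximal deviation over the design points outside two shrinking boundary strips, for long memory, short memory and antipersistence, and for all bandwidths of polynomial order. It is the product of the distribution function given by Gaussian theory and a Fréchet distribution function determined by the volatility clusters. This yields a necessary and sufficient condition for the validity of Gaussian confidence bands. At the MISE-optimal bandwidth their coverage can tend to zero, even when the fourth moment is finite.

We then show that a band calibrated by random signs is asymptotically exact. The innovations must be non-degenerate, have independent symmetric signs and have bounded moments of all orders below two; they need not be stationary or mixing. For finite-variance GARCH innovations, a clipped fit also restores the Gaussian width. Both constructions use a continuous weight function, an undersmoothing bandwidth exceeding $n^{-1/3}$ by a power of $n$, and a rough estimate of the FARIMA parameters, which we supply for finite-variance GARCH. Finally, if the innovations are only known to be martingale differences with too few moments, every honest band is wider than the Gaussian one by a power of $n$.

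*Keywords:* antipersistence; extremal index; FARIMA-GARCH; Littlewood–Offord inequality; local polynomial estimation; long memory; simultaneous confidence band; wild bootstrap

## 1. Introduction

Let a time series be observed according to
$$Y_i=g(t_i)+X_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$
with a smooth trend $g$ and errors
$$X_i=\sum_{j\ge0}c_j\epsilon_{i-j},\qquad \sum_{j\ge0} c_jz^j=c_\vartheta(z)=(1-z)^{-\delta}\,\frac{\psi(z)}{\phi(z)}. \tag{1.2}$$
Here $\delta\in(-\frac12,\frac12)$. The polynomials $\phi$ and $\psi$ equal one at the origin, are coprime and have no zeros in the closed unit disc. The vector $\vartheta$ consists of $\delta$ and their remaining coefficients. Our main example of innovations is the GARCH process
$$\epsilon_i=z_ih_i^{1/2},\qquad h_i=\alpha_0+\sum_{j=1}^{r}\alpha_j\epsilon_{i-j}^2+\sum_{j=1}^{r'}\beta_jh_{i-j}, \tag{1.3}$$
with independent standard normal $z_i$, $\alpha_0>0$ and non-negative $\alpha_j,\beta_j$.

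Beran and Feng (2001) introduced this model. Assuming $E\epsilon_i^4<\infty$, they proved that the local polynomial estimator $\hat g^{(\nu)}(t)$ is asymptotically normal at each point, with the same limit as for independent Gaussian innovations. However, whether a trend is present, or where it increases, is a question about all $t$ at once. It requires the distribution of the maximal deviation $M_n$.

We show that volatility clustering, which leaves no trace in the pointwise limit, can determine this distribution. Let $\kappa$ be the tail index of $\epsilon_i$. Then, uniformly in $x>0$,
$$P(M_n\le x)=G_n(x)\exp\{-\theta_H(x/f_n)^{-\kappa}\}+o(1).$$
Here $G_n$ is the distribution function under Gaussian innovations, $f_n$ is an explicit scale, and $\theta_H$ is the extremal index multiplied by a moment of the cluster shape (Theorem 3). For the unweighted local linear fit with MISE-optimal bandwidth and $\delta=-0.4$, for example, the coverage of the Gaussian band tends to zero unless $\kappa\ge14.5$.

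Three further results show what can be done about this. Calibration by random signs gives the correct coverage whether or not a Gaussian approximation holds (Theorem 4). Removing the fitted response to large innovations restores the Gaussian width for every $\kappa>2$ (Theorem 5). Both rest on the symmetry of the innovations, and the martingale difference property is no substitute for it (Theorem 6).

Gumbel limits for maximal deviations go back to Bickel and Rosenblatt (1973). Csörgő and Mielniczuk (1995) obtained one, over a grid, for Gaussian long-memory errors. For short memory, Wu and Zhao (2007) derived bands from a strong invariance principle. The optimal principle of Berkes, Liu and Wu (2014) can be used in this way when the bandwidth exceeds our threshold by a power of $n$, but not at or below the threshold. Fréchet limits for maximal increments of heavy-tailed random walks are due to Mikosch and Račkauskas (2010) and, for dependent steps, to Mikosch and Moser (2013). Kock and Preinerstorfer (2024) exhibit a moment threshold for the Gaussian approximation of maxima of means of independent vectors.

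Wild bootstrap bands were justified by Neumann and Polzehl (1998) and, for weakly dependent errors, by Friedrich, Smeekes and Urbain (2020), in settings with Gaussian limit behaviour. Random signs were used for a mean with infinite variance by Cavaliere, Georgiev and Taylor (2013), and for conservative high-dimensional confidence regions by Arlot, Blanchard and Roquain (2010). We know of no earlier description of the whole transition in model (1.1)–(1.3), nor of asymptotically exact bands for this model beyond the Gaussian phase.

Section 2 defines the estimators and the bands. Section 3 contains an inequality for random signs and an estimator of $\vartheta$. The main theorems are stated in Section 4, and their limitations are discussed in Section 5. All proofs are in the Appendix.

## 2. The estimator

Let $\hat g^{(\nu)}$ be the local polynomial estimator of $g^{(\nu)}$ of order $p$, with weight function $K$ and bandwidth $b$. We take $p-\nu$ positive and odd, and put $k=p+1$. The following conditions are in force throughout.

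**Assumption 1.** $g\in C^k[0,1]$, and $K$ is a symmetric probability density which is a polynomial on $[-1,1]$ and vanishes elsewhere.

**Assumption 2.** $N=nb$ is an integer, and $n^{\eta_0}\le N\le n^{1-\eta_0}$ for some $\eta_0>0$.

We consider the design points with index in $I_n=\{i:\sqrt b\le t_i\le1-b\}$. At these points
$$\hat g^{(\nu)}(t_i)=\sum_{|l|\le N}w_lY_{i+l},\qquad w_l=b^{-\nu}N^{-1}K_N(l/N).$$
Here $K_N=P_NK$, where the coefficients of the polynomial $P_N$ are within $O(1/N)$ of those of a polynomial $P_*$. The function $K_*=P_*K$ is the equivalent kernel.

The polynomial $P_*$ has the parity of $\nu$ and degree at most $p-1$. The moment conditions on $K_*$ and Descartes' rule of signs place all its zeros in $(-1,1)$. Hence $K_*(\pm1)=0$ if and only if $K(1)=0$.

Let $g_b^{(\nu)}$ be the fit applied to the noise-free values $g(t_i)$. It differs from $g^{(\nu)}$ by $O(b^{k-\nu})$. With $c_j=0$ for $j<0$,
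$$\hat g^{(\nu)}(t_i)-g_b^{(\nu)}(t_i)=\sum_{j\le n}v_{i-j}\epsilon_j,\qquad v_d=\sum_{|l|\le N}w_lc_{d+l}. \tag{2.1}$$
Define
$$M_n=\max_{i\in I_n}|\hat g^{(\nu)}(t_i)-g_b^{(\nu)}(t_i)|,\qquad s_n^2=\sum_dv_d^2 .$$
Lemma A.1 shows that $s_n\asymp b^{-\nu}N^{\delta-1/2}$.

For a power series $f$, let $[f]$ be the lower triangular $n\times n$ Toeplitz matrix of its coefficients. Residuals are formed by filtering the data and subtracting a trailing mean:
$$\hat\epsilon(\vartheta')=[D]\,[1/c_{\vartheta'}]\,Y,\qquad D(z)=1-\frac{z+\dots+z^{n_1}}{n_1},\quad n_1=\lceil n^{1/3}\rceil. \tag{2.2}$$
Given an estimator $\hat\vartheta$, put $\hat\epsilon=\hat\epsilon(\hat\vartheta)$, and let $\hat v_d$ be $v_d$ computed at $\hat\vartheta$.

By *random signs* we mean independent variables equal to $\pm1$ with probability $\frac12$. Draw random signs $\xi_j^*$ independently of the data. For $0<\alpha<1$, let $\hat q$ be the conditional $(1-\alpha)$-quantile of
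$$\max_{i\in I_n}\Big|\sum_{j=1}^n\hat v_{i-j}\,|\hat\epsilon_j|\,\xi_j^*\Big|. \tag{2.3}$$
The *sign band* is $\hat g^{(\nu)}(t_i)\pm\hat q$, $i\in I_n$.

Finally, let $\tau_n=N^{1/2}(\log n)^{-6}$ and $\chi(x)=\operatorname{sgn}(x)(|x|-\tau_n)_+$. The *clipped fit* is
$$\tilde g^{(\nu)}(t_i)=\hat g^{(\nu)}(t_i)-\sum_{j=1}^n\hat v_{i-j}\,\chi(\hat\epsilon_j). \tag{2.4}$$
Let $\tilde q$ be defined like $\hat q$, with $\min(|\hat\epsilon_j|,\tau_n)$ in place of $|\hat\epsilon_j|$.

Formula (2.4) subtracts the whole impulse response of each excess, as in the adjustment for innovation outliers of Chang, Tiao and Chen (1988). For means of independent vectors, truncation was used to extend the range of Gaussian approximation by Lou and Wu (2017).

## 3. Auxiliary results

Random signs give exact inference when the magnitudes of the summands are known. The first theorem shows that this survives estimation of the magnitudes. It assumes only a lower bound on the coefficients, so a few summands may dominate all the others.

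**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be random signs, $A$ a real $m\times n$ matrix, and $T=\max_i|\sum_jA_{ij}\xi_j|$. Suppose that the columns can be divided into $L$ classes such that every row has Euclidean norm at least $\lambda>0$ on every class. Put $\omega=(\log(2m)/L)^{1/2}$. Then, with an absolute constant $C$:*

*(i) $P(x-\lambda<T\le x)\le C\omega$ for all $x$.*

*(ii) Let $\hat T$ be a random variable and $\hat A$ a random matrix, both depending on $\xi$ in any way. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\max_i|\sum_j\hat A_{ij}\xi_j^*|$, where the $\xi_j^*$ are new random signs. Let $\mathcal B$ be the event that $|\hat T-T|>\lambda/2$ or that some row of $\hat A-A$ has norm exceeding $\lambda/(4\sqrt{\log 2m})$. Then*
$$|P(\hat T\le\hat q)-(1-\alpha)|\le C(\omega+1/m)+P(\mathcal B).$$

**Remark 1.** Part (i) is a version of the Littlewood–Offord inequality for polytopes of O'Donnell, Servedio and Tan (2022), which builds on Kane (2014). We include a short proof based on their arguments. It takes the place of the Gaussian anti-concentration inequality on which the usual justification of bootstrap bands depends.

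We apply Theorem 1 to the following class of innovations.

**Assumption 3.** $\epsilon_j=\xi_j|\epsilon_j|$, where the $\xi_j$ are random signs independent of the sequence $(|\epsilon_j|)$. Moreover, $\sup_jE|\epsilon_j|^q<\infty$ for every $q<2$, and for some $c_*>0$,
$$P\big(|\epsilon_j|\ge c_*\,\big|\,|\epsilon_{j-1}|,|\epsilon_{j-2}|,\dots\big)\ge c_*\quad\text{for all }j.$$

This allows volatility with long memory, breaks or time-varying coefficients, since it imposes neither stationarity nor mixing.

The bands need only a crude estimator of $\vartheta$, namely one with
$$\hat\vartheta-\vartheta=O_p(n^{-1/6+\eta})\quad\text{for every }\eta>0. \tag{3.1}$$
Suppose that the exact degrees of $\phi$ and $\psi$ are known, and that $\vartheta$ is an interior point of a known compact set of admissible values. We minimize over this set in two steps.

Let $\hat\rho(h)$ be the sample autocorrelations of $\nabla Y_j=Y_j-Y_{j-1}$, without centring, and let $\rho_{\vartheta'}(h)$ be the autocorrelations of the filter $(1-z)c_{\vartheta'}(z)$. First, let $\check\vartheta$ minimize $\sum_{1\le h\le n/2}2^{-h}|\hat\rho(h)-\rho_{\vartheta'}(h)|$. This is a minimum distance estimator in the spirit of Tieslau, Schmidt and Baillie (1996). Second, let $\hat\vartheta$ minimize $\sum_j\{1+\hat\epsilon_j(\vartheta')^2\}^{1/2}$ subject to $|\vartheta'-\check\vartheta|\le(\log n)^{-4}$.

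**Theorem 2.** *In the setting just described, let Assumption 3 hold, and let $(\epsilon_j)$ be stationary and ergodic with a finite moment of some order greater than two. Then $\hat\vartheta$ satisfies (3.1).*

## 4. Main results

### 4.1. Extremes of the innovation process

**Assumption 4.** $(\epsilon_j)$ is a strictly stationary solution of (1.3). Its finite-dimensional distributions are regularly varying with index $\kappa>1/(1-\delta)$, and $x^\kappa P(|\epsilon_0|>x)$ has a finite positive limit.

For some $\kappa>0$, these tail properties hold for stationary GARCH processes with a genuine ARCH effect; see Basrak, Davis and Mikosch (2002) and, for exceptional integer indices, Boman and Lindskog (2009). The inequality $\kappa>1/(1-\delta)$ ensures that (1.2) converges. We have $\kappa>2$ exactly when $\sigma^2=E\epsilon_0^2$ is finite, that is, when $\sum_{j\ge1}\alpha_j+\sum_j\beta_j<1$.

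The magnitudes $|\epsilon_j|$ are functions of the $z_l^2$, so the signs are independent of them. Since also $h_j\ge\alpha_0$, Assumption 4 with $\kappa\ge2$ implies Assumption 3.

Define $a_n\asymp n^{1/\kappa}$ by $nP(|\epsilon_0|>a_n)=1$. We use the following result on regularly varying stationary sequences (Basrak, Planinić and Soulier 2018, Lemma 3.3; Kulik and Soulier 2020, Chapter 6). Let $\ell\to\infty$ with $\ell=o(n)$, and suppose that for every $y>0$,
$$\lim_{h\to\infty}\limsup_{n\to\infty}P\Big(\max_{h\le|j|\le\ell}|\epsilon_j|>ya_n\,\Big|\,|\epsilon_0|>ya_n\Big)=0. \tag{4.1}$$
Then
$$\frac n\ell\,P\{a_n^{-1}(\epsilon_1,\dots,\epsilon_\ell)\in\cdot\}\to\mathfrak m(\cdot):=\theta\int_0^\infty P(yQ\in\cdot)\,\kappa y^{-\kappa-1}dy. \tag{4.2}$$
The convergence is weak on every set $\{\|x\|_\infty>\eta\}$, in the space of two-sided null sequences modulo shifts with the uniform metric.

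The number $\theta\in(0,1]$ is the extremal index of $|\epsilon_j|$. The random sequence $Q=(Q_j)$, with $\max_j|Q_j|=1$, is the shape of a cluster of large innovations. Neither depends on $\ell$. Condition (4.1) is verified in Lemma A.3.

### 4.2. The maximal deviation

Put $S_d=\sum_{j\le d}c_j$. Let $K_\delta$ be $\psi(1)/\phi(1)$ times the Riemann–Liouville integral of order $\delta$ of $K_*(-\,\cdot)$:
$$K_\delta(u)=\frac{\psi(1)}{\phi(1)\Gamma(1+\delta)}\Big\{K_*(1)(u+1)_+^\delta-K_*(-1)(u-1)_+^\delta-\int_{-1}^1K_*'(x)(u+x)_+^\delta\,dx\Big\}.$$
Here $y_+^\delta=0$ for $y\le0$. The largest response of the estimator to a fixed cluster $x=(x_j)$ is asymptotically $\gamma_nH(x)$, where there are two cases.

*The smooth case: $\delta>0$ or $K(1)=0$.* Put
$$\gamma_n=b^{-\nu}N^{\delta-1},\qquad H(x)=\|K_\delta\|_\infty\Big|\sum_jx_j\Big|.$$

*The rough case: $\delta\le0$ and $K(1)\ne0$.* Put $\gamma_n=b^{-\nu}N^{-1}$ and $S_\infty=\lim_{d\to\infty} S_d$, which vanishes if $\delta<0$. Let $H(x)$ be the largest of
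$$|S_\infty|\,\|K_*\|_\infty\Big|\sum_jx_j\Big|,\qquad |K_*(1)|\sup_d\Big|\sum_jS_{d-j}x_j\Big|,\qquad |K_*(1)|\sup_d\Big|\sum_j(S_\infty-S_{d-j})x_j\Big|.$$

In both cases set
$$f_n=a_n\gamma_n,\qquad \theta_H=\theta\,E\{H(Q)^\kappa\}.$$
If $\kappa>2$, let $G_n$ be the distribution function that $M_n$ would have under independent $N(0,\sigma^2)$ innovations, and put $u_n=\sigma s_n\{2\log(1/b)\}^{1/2}$. If $\kappa\le2$, put $G_n\equiv1$.

**Theorem 3.** *Under Assumptions 1, 2 and 4, $Q$ is almost surely summable, $0<\theta_H<\infty$, and*
$$\sup_{x>0}\big|P(M_n\le x)-G_n(x)\exp\{-\theta_H(x/f_n)^{-\kappa}\}\big|\to0. \tag{4.3}$$
*If $\kappa>2$, then $G_n(yu_n)$ tends to zero for $y<1$ and to one for $y>1$. If in addition $K(1)=0$, then, uniformly in $x>0$,*
$$G_n(x)=\exp\Big\{-\frac{\lambda_2^{1/2}}{\pi b}\exp\Big(-\frac{x^2}{2\sigma^2s_n^2}\Big)\Big\}+o(1),\qquad\lambda_2=\frac{\|K_\delta'\|_2^2}{\|K_\delta\|_2^2}. \tag{4.4}$$

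Thus Gaussian theory applies if $f_n/u_n\to0$, with the Gumbel limit (4.4) when $K(1)=0$. If $f_n/u_n\to\infty$ or $\kappa\le2$, then $M_n/f_n$ has a Fréchet limit. In the critical case, $M_n$ behaves like the larger of two independent variables, one of each kind.

**Corollary 1.** *Under the assumptions of Theorem 3, let $\kappa>2$ and $G_n(q_n)=1-\alpha$. Put $e=1$ in the smooth case and $e=1+2\delta$ in the rough case. Then*
$$P(M_n\le q_n)=(1-\alpha)\exp\{-\theta_H(f_n/u_n)^\kappa\}+o(1).$$
*This tends to $1-\alpha$ if and only if $n^{2/\kappa}=o(N^e\log n)$. For the MISE-optimal order $b\asymp n^{-(1-2\delta)/(2k+1-2\delta)}$, the limit is $1-\alpha$ if $\kappa\ge\kappa^*$ and zero if $\kappa<\kappa^*$, where*
$$\kappa^*=\frac{2k+1-2\delta}{k\,e}. \tag{4.5}$$

This follows from (4.3), since $q_n\sim u_n$ and $(f_n/u_n)^2\asymp n^{2/\kappa}/(N^e\log n)$.

**Remark 2.** In the smooth case $\kappa^*=2+(1-2\delta)/k<3$. In the rough case $\kappa^*\to\infty$ as $\delta\downarrow-\frac12$. For the unweighted local linear fit, $\kappa^*>4$ as soon as $\delta<-\frac16$. Under antipersistence, a jump in the weight function therefore changes only a constant in the pointwise theory, but can change the rate of uniform convergence.

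### 4.3. Simultaneous confidence bands

**Assumption 5.** $K(1)=0$, $N\ge n^{2/3+\eta_0}$, and $\hat\vartheta$ satisfies (3.1).

To cover $g^{(\nu)}$ rather than $g_b^{(\nu)}$, we undersmooth:
$$b^kN^{1/2-\delta}\log n\to0. \tag{4.6}$$
The conditions on the bandwidth are always compatible, because $(1-2\delta)/(2k+1-2\delta)<\frac13$. For $k\ge3$, the choice $b\asymp n^{-1/4}$ satisfies them for every $\delta$.

**Theorem 4.** *Let Assumptions 1, 2, 3 and 5 and condition (4.6) hold. Then*
$$P\big(|\hat g^{(\nu)}(t_i)-g^{(\nu)}(t_i)|\le\hat q\ \text{ for all }i\in I_n\big)\to1-\alpha.$$
*The trend and the law of the innovations may depend on $n$, provided that the $C^k$ norm of $g$ is bounded and the bounds in Assumption 3 hold uniformly.*

**Remark 3.** Theorem 4 covers the Gaussian, critical and Fréchet phases without distinguishing between them. It does not require $M_n$ to have a limit law at all. The statistic (2.3) imitates the distribution of $M_n$ given the magnitudes $|\epsilon_j|$, which suffices for exact coverage.

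In the Fréchet phase the sign band is necessarily wide, because the estimator at its centre is poor. The clipped fit removes this phase.

**Theorem 5.** *Let Assumptions 1, 2, 4 and 5 hold, with $\kappa>2$. Then*
$$\sup_{x>0}\Big|P\Big(\max_{i\in I_n}|\tilde g^{(\nu)}(t_i)-g_b^{(\nu)}(t_i)|\le x\Big)-G_n(x)\Big|\to0,$$
*and $\tilde q/u_n\to1$ in probability. Under (4.6), the band $\tilde g^{(\nu)}(t_i)\pm\tilde q$ covers all the values $g^{(\nu)}(t_i)$, $i\in I_n$, with probability tending to $1-\alpha$.*

By Theorem 2, both bands can be computed from the data for every finite-variance process in Assumption 4. Neither $\kappa$ nor the GARCH orders or coefficients have to be estimated.

**Remark 4.** With $b\asymp(\log n/n^{1-2\delta})^{1/(2k+1-2\delta)}$, the maximal error of the clipped fit is
$$O_p\big\{(\log n/n^{1-2\delta})^{(k-\nu)/(2k+1-2\delta)}\big\}. \tag{4.7}$$
For the ordinary fit in the smooth case, the bias is of order $b^{k-\nu}$ and, by (4.3), $M_n$ is at least of order $f_n$. The larger of these two orders is at least a multiple of $n^{-R(\kappa)}$, where
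$$R(q)=\frac{(k-\nu)(1-\delta-1/q)}{k+1-\delta}.$$
This is slower than (4.7) by a power of $n$ exactly when $\kappa<2+(1-2\delta)/k$.

### 4.4. The role of symmetry

The pointwise theory of Beran and Feng (2001) is based on the martingale difference property. If only this property and a moment bound are assumed, the rate $n^{-R(q)}$ limits every band.

For $q\ge2$, let $\mathcal P_q$ be the class of martingale difference sequences with $\sup_j\|\epsilon_j\|_q\le\|z_0\|_q+1$. Let $\mathcal G$ be the unit ball of $C^k[0,1]$.

**Theorem 6.** *Let $\vartheta$ be known and $\alpha<\frac13$. Suppose that random intervals $C_{n,i}$, computed from $Y_1,\dots,Y_n$, cover all the values $g^{(\nu)}(t_i)$ with $t_i\in[\frac13,\frac23]$ with probability at least $1-\alpha$, for every $g\in\mathcal G$ and every law in $\mathcal P_q$. Then, for all large $n$, there is a $g\in\mathcal G$ such that, under independent standard normal innovations,*
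$$P\big(\max_i\operatorname{length}(C_{n,i})\ge c\,n^{-R(q)}\big)\ge1-3\alpha.$$
*The constant $c>0$ depends only on $k,\nu,q$ and $\vartheta$.*

For $q<2+(1-2\delta)/k$, such a band therefore loses a power of $n$ against (4.7), even when the innovations happen to be Gaussian.

## 5. Final remarks

For simultaneous inference, the tail index of the innovations, the shape of their clusters and the continuity of the weight function all matter, although none of them affects the pointwise rate. Our results favour a continuous weight function, clipping on the scale of the innovations, and calibration by random signs.

Some limitations should be noted. The bandwidth is deterministic, and two boundary strips of vanishing length are excluded. Assumption 3 rules out leverage effects. Outside the setting of Theorem 2, for instance when $\kappa=2$, condition (3.1) is an assumption; it holds trivially when $\vartheta$ is known. The sequences $n_1$ and $\tau_n$ were chosen to suit the proofs and have not been tuned for finite samples.

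## Appendix: Proofs of theorems

The letters $C$ and $c$ denote positive constants. An event holds *with high probability* if its probability tends to one. We write $\mathrm{pl}(n)$ for a quantity bounded by a power of $\log n$, and $\|\cdot\|$ for the Euclidean norm. The factor $b^{-\nu}$, common to $w$, $v$, $\gamma_n$, $s_n$ and the bias, is dropped except in the proof of Theorem 6.

If $f$ is analytic in a disc of radius greater than one, the coefficient of $z^d$ in $(1-z)^{-a}f(z)$ is
$$O\{(1+d)^{\operatorname{Re}a-1}\}, \tag{A.1}$$
locally uniformly in $f$ and in the complex number $a$. We also use the standard expansion
$$S_d=\frac{\psi(1)}{\phi(1)\Gamma(1+\delta)}\,d^\delta+O(d^{\delta-1}). \tag{A.2}$$
Let $\zeta$ be the centred stationary Gaussian process with covariance $r_\zeta(h)=\int K_\delta(u)K_\delta(u+h)\,du/\|K_\delta\|_2^2$.

**Lemma A.1.** *(i) We have $v_d=0$ for $d<-N$, $|v_d|\le Cd^{\delta-1}$ for $d\ge2N$, and $\max_d|v_d|\asymp\gamma_n$. The seminorms*
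$$H_n(x)=\gamma_n^{-1}\sup_d\Big|\sum_jv_{d-j}x_j\Big|$$
*are bounded by $C\|x\|_1$, and converge to $H(x)$ for finitely supported $x$.*

*(ii) $s_n^2\sim N^{2\delta-1}\|K_\delta\|_2^2$, and $s_n^{-2}\sum_dv_dv_{d+h}=r_\zeta(h/N)+O(N^{-c})$ uniformly in $h$.*

*(iii) Let $K(1)=0$ and $\bar v_d=(N+|d|)^{\delta-1}$. If $|\hat\vartheta-\vartheta|\le1/(2\log n)$, then for $d\le n$,*
$$|v_d|+|\hat v_d|\le C\bar v_d,\qquad|\hat v_d-v_d|\le C|\hat\vartheta-\vartheta|(\log n)\,\bar v_d.$$
*Moreover, $|v_d|\ge c\gamma_n$ for at least $cN$ consecutive integers $d$ in $[-N,N]$.*

**Proof.** The bound for $d\ge2N$ follows from (A.1). Summation by parts gives
$$Nv_d=K_N(1)S_{d+N}-K_N(-1)S_{d-N-1}-\int_{-1}^1K_N'(x)S_{d+\lfloor Nx\rfloor}\,dx. \tag{A.3}$$

In the smooth case, (A.2), (A.3) and the bound for large $d$ show that $N^{1-\delta}v_d-K_\delta(d/N)\to0$ uniformly in $d$. Here $K_\delta$ is uniformly continuous. It does not vanish identically on $[-1,1]$, because fractional integration is causal and invertible. This proves (i) in the smooth case, and the last claim of (iii).

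In the rough case with $\delta<0$, the integral in (A.3) is $O(N^\delta)$. The other two terms are translates of $(S_d)$ whose distance tends to infinity, and $S_d\to0$. This gives (i).

In the rough case with $\delta=0$, the $c_j$ decay geometrically. For fixed $h$,
$$Nv_{-N+h}\to K_*(1)S_h,\qquad Nv_{N+1+h}\to K_*(-1)(S_\infty-S_h).$$
When the distance of $d$ from $\pm N$ tends to infinity, $Nv_d-S_\infty K_*(-d/N)\to0$. This completes the proof of (i).

By (A.2), the difference between $S_{\lfloor y\rfloor}$ and its leading term is square integrable in $y$. The same holds after bounded shifts of the index, since $\sum c_j^2<\infty$. Rescaling (A.3), we find that $u\mapsto N^{1-\delta}v_{\lfloor Nu\rfloor}$ is within $O(N^{-c})$ of $K_\delta$ in $L^2(\mathbb R)$. This proves (ii).

If $K(1)=0$, only the integral remains in (A.3). By (A.1), the bound $|v_d|\le C\bar v_d$ for $d\le n$ then holds at all complex parameters within $1/\log n$ of $\vartheta$. Cauchy's estimate gives the rest of (iii). □

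**Lemma A.2.** *Under Assumption 3,*
$$\max_{i\in I_n}\Big|\sum_{j\le0}v_{i-j}\epsilon_j\Big|=O_p(n^{-c}s_n).$$
*Under Assumption 4 with $\kappa\le2$, the same maximum is $o_p(f_n)$.*

**Proof.** Let $n_0=n\sqrt b$. Choose $q\in(1/(1-\delta),2)$ with $\sup_jE|\epsilon_j|^q<\infty$. Then
$$E\Big\{\sum_{j\le0}(n_0+|j|)^{2\delta-2}\epsilon_j^2\Big\}^{q/2}\le Cn_0^{1-q(1-\delta)}.$$
By Hoeffding's inequality, given the magnitudes, the maximum is $O_p(n_0^{\delta-1+1/q}\sqrt{\log n})$. Since $n_0/N=b^{-1/2}$ is at least a power of $n$, it suffices to take $q$ close to $2$ or to $\kappa$, respectively. □

For a sequence $x$, let $x^\eta$ be obtained by setting its entries of modulus at most $\eta$ to zero.

**Lemma A.3.** *Let Assumption 4 hold, and let $m=\lceil\log^2n\rceil$ and $1\le\tau\le n^C$.*

*(i) There is a stationary sequence $\epsilon_j'$, with $\epsilon'_j$ a function of $z_{j-m+1},\dots,z_j$, such that the following holds for every fixed $a$. With probability $1-O(n^{-a})$, for all $1\le j\le n$,*
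$$|\epsilon_j-\epsilon_j'|+|\epsilon_j^2-\epsilon_j'^2|\le n^{-a},\qquad 1(|\epsilon_j|>\tau)=1(|\epsilon_j'|>\tau).$$

*(ii) Let $y_j=\epsilon_j^21(|\epsilon_j|\le\tau)$ for all $j$, or $y_j=\min(\epsilon_j^2,\tau^2)$ for all $j$. For real weights $e_1,\dots,e_n$, put $\Delta=\tau^2\max_j|e_j|\log^3n$. With probability $1-O(n^{-3})$,*
$$\Big|\sum_je_j(y_j-Ey_0)\Big|\le C\Big(\Delta\,Ey_0\sum_j|e_j|\Big)^{1/2}+C\Delta.$$

*(iii) Let $\ell\to\infty$ with $\ell=\mathrm{pl}(n)$. Then (4.1) holds. Moreover, for $x=a_n^{-1}(\epsilon_1,\dots,\epsilon_\ell)$, an integer $J>\kappa$ and all $\eta,y>0$,*
$$\limsup_{n\to\infty}\frac n\ell P(\|x-x^\eta\|_1>y)\le C\eta^{2J-\kappa}y^{-2J}. \tag{A.4}$$

**Proof.** The vector $W_j=(\epsilon_j^2,\dots,\epsilon_{j-r+1}^2,h_j,\dots,h_{j-r'+1})$ satisfies a recursion $W_j=\mathbf A_jW_{j-1}+\mathbf b_j$, whose coefficients are non-negative affine functions of $z_j^2$. Stationarity implies that the top Lyapunov exponent is negative (Bougerol and Picard 1992). Hence
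$$E\|\mathbf A_j\cdots\mathbf A_1\|^{q/2}\le C\rho^j$$
for some $\rho<1$ and some small $q\in(0,\min(\kappa,1))$.

Keep the first $m$ terms of the series for $W_j$. Let $\epsilon_j'$ be the square root of the first coordinate, with the sign of $z_j$. The remainder has moment of order $q/2$ at most $C\rho^m$. Also, $\epsilon_j$ has a bounded density, because $h_j\ge\alpha_0$. Markov's inequality now gives (i).

For (ii), replace $\epsilon_j$ by $\epsilon_j'$. By (i), this changes the sum and its mean negligibly. Within each residue class modulo $m$ the summands are then independent. They are bounded by $\tau^2\max|e_j|$, and their variances, added over all classes, total at most $C\tau^2\max|e_j|\,Ey_0\sum|e_j|$. Apply Bernstein's inequality to each class, and add the bounds by the Cauchy–Schwarz inequality.

For (iii), put $U=\|W_0\|^{1/2}\ge|\epsilon_0|$. We have $P(U>t)\le Ct^{-\kappa}$, since $P(h_0>t^2)P(|z_0|>1)\le P(|\epsilon_0|>t)$. The recursion gives
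$$E(|\epsilon_j|^q\mid z_0,z_{-1},\dots)\le C(1+\rho^jU^q),\qquad j\ge0.$$
Let $t=\eta a_n$ and $\chi_j=\min(|\epsilon_j|/t,1)$. Because $q<\kappa<J$, we obtain $E\chi_0^{2J}\le Ct^{-\kappa}$ and
$$E(\chi_0\chi_j)^J\le Ct^{-q}E\{\min(U/t,1)^J(1+\rho^jU^q)\}\le Ct^{-\kappa}(t^{-q}+\rho^j).$$
This bounds $P(|\epsilon_0|>t,|\epsilon_j|>t)$, and (4.1) follows.

For $j_1\le\dots\le j_{2J}$, Hölder's inequality now gives
$$E\prod_l\chi_{j_l}\le Ct^{-\kappa}\big(t^{-q}+\rho^{j_{2J}-j_1}\big)^{1/J}.$$
Summing, and using $\ell=\mathrm{pl}(n)$, we get $E(\chi_1+\dots+\chi_\ell)^{2J}\le C\ell t^{-\kappa}$ for large $n$. Since $\|x-x^\eta\|_1\le\eta\sum_j\chi_j$, this implies (A.4). □

**Lemma A.4.** *Let Assumption 4 hold, and let $a_n/\mathrm{pl}(n)\le\tau\le n^C$. Put*
$$\Xi_i=\sum_{j=1}^nv_{i-j}\epsilon_j1(|\epsilon_j|>\tau),\qquad\Xi^*=\max_{i\in I_n}|\Xi_i|.$$
*Then $\Xi^*=O_p(f_n)$. If also $\tau=o(a_n)$, then $P(\Xi^*\le yf_n)\to\exp(-\theta_Hy^{-\kappa})$ for $y>0$. Moreover, $Q$ is almost surely summable and $0<\theta_H<\infty$.*

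**Proof.** Call $j$ an exceedance if $|\epsilon_j|>\tau$. The expected number of exceedances is $\mathrm{pl}(n)$, and $\max_{j\le n}|\epsilon_j|=O_p(a_n)$. Hence
$$\sum_{j=1}^n|\epsilon_j|1(|\epsilon_j|>\tau)=O_p\{a_n\,\mathrm{pl}(n)\}. \tag{A.5}$$

*Reduction to blocks.* Divide the sample into blocks whose length is a sufficiently large power of $\log n$. With high probability:

- no exceedance lies among the first $m$ places of a block;
- none lies within $2n\sqrt b$ of an end of the sample;
- no two are at a distance in $(m,n\sqrt b]$.

The first two claims follow by counting expectations. By Lemma A.3(i), the third fails with probability at most $\sqrt b\,\mathrm{pl}(n)+o(1)$.

On this event, exceedances in different blocks are more than $n\sqrt b$ apart. For $|d|\ge n\sqrt b/3$ we have $|v_d|\le C\gamma_nb^{(1-\delta)/2}$. Together with (A.5), this gives
$$\Xi^*/f_n=\max_xH_n(x^{\tau/a_n})+o_p(1). \tag{A.6}$$
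Here $x$ runs through the blocks of $\epsilon/a_n$ with their first $m$ places removed. Let $\ell$ be their length; their number is asymptotic to $n/\ell$.

Taking $\eta=\sqrt y$ in (A.4), with $y$ large, shows that $\max_x\|x\|_1=O_p(1)$. This proves the first claim.

*The tail of one block.* The functional $\sum_j|x_j|1(|x_j|<\eta)$ is lower semicontinuous. Also, $\mathfrak m$-almost no sequence has an entry of modulus exactly $\eta$. By (4.2) and the portmanteau theorem, the right-hand side of (A.4) therefore bounds $\mathfrak m(\|x-x^\eta\|_1>y)$ as well. It follows that $Q$ is summable and that
$$\mathfrak m(H>y)=\theta_Hy^{-\kappa}<\infty.$$

Suppose that $x_n\to x$ and that $x$ has no entry of modulus $\eta$. Then $H_n(x_n^\eta)\to H(x^\eta)$ by Lemma A.1(i). Thus (4.2) gives
$$(n/\ell)P\{H_n(x^\eta)>y\}\to\mathfrak m\{H(x^\eta)>y\}$$
for all but countably many $y>0$.

Now let $\tau=o(a_n)$. Both $H_n$ and $H$ are Lipschitz in the $\ell^1$ norm, uniformly in $n$. Letting $\eta\downarrow0$ and using (A.4), we obtain
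$$(n/\ell)P\{H_n(x^{\tau/a_n})>y\}\to\theta_Hy^{-\kappa},\qquad y>0. \tag{A.7}$$
The corresponding blocks of $\epsilon'$ are independent and identically distributed. Lemma A.3(i), (A.6) and (A.7) therefore give the Fréchet limit.

*Positivity.* Given the magnitudes, choose $d$ so that the largest $|v_{d-j}|$ meets the largest $|x_j|$. For at least one of the two signs of this $x_j$, the sum is no smaller in modulus than this term. Hence, if $\|x\|_\infty>1$, then $H_n(x^{\tau/a_n})\ge c$ with conditional probability at least $\frac12$. By (4.2) and (A.7), $\theta_H\ge c\theta>0$. □

The next lemma collects known results: Proposition 2.1 and Lemma A.1 (Nazarov's inequality) of Chernozhukov, Chetverikov and Kato (2017), and the comparison inequality in Proposition 2.1 of Chernozhukov et al. (2022).

**Lemma A.5.** *Let $Z$ be a centred Gaussian vector of dimension at most $n$, with unit variances. Let $V$ be a sum of $n$ independent centred vectors with entries bounded by $\beta$. Suppose that the covariance matrices of $V$ and $Z$ differ entrywise by at most $\Delta\le\frac12$. Then, for every rectangle $\mathcal R$,*
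$$|P(V\in\mathcal R)-P(Z\in\mathcal R)|\le C(\beta^2\log^7n)^{1/6}+C(\Delta\log^2n)^{1/2}.$$
*If $V$ is instead centred Gaussian, the bound holds without the first term. Furthermore, for all $x$ and all $y>0$,*
$$P(x\le\max_i|Z_i|\le x+y)\le Cy\sqrt{\log n}. \tag{A.8}$$

**Lemma A.6.** *Let Assumption 3 hold and write $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. For every $\eta>0$,*
$$\|\epsilon\|=O_p(n^{1/2+\eta}),\qquad\|\hat\epsilon(\vartheta)-\epsilon\|=O_p(n^{1/3+\eta}).$$
*Under (3.1), also $\|\hat\epsilon-\epsilon\|=O_p(n^{1/3+\eta})$.*

**Proof.** Take $q<2$ close to $2$. Conditioning on the magnitudes shows that $E|\sum e_j\epsilon_j|^q\le C\sum|e_j|^q$. In particular, the $X_j$ are bounded in $L^q$. We bound Euclidean norms by $\ell^q$ norms throughout, which gives the first claim at once.

Let $\pi_l$ and $\pi_l'$ be the coefficients of $1/c_\vartheta$ and $(1-z)/c_\vartheta$. They are $O(l^{-1-\delta})$ and $O(l^{-2-\delta})$, and $\sum_{l\ge0}\pi_l'X_{j-l}=\epsilon_j-\epsilon_{j-1}$. Put $y=[1-z]([1/c_\vartheta]Y-\epsilon)$. Then
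$$y_j=\pi_{j-1}g(t_1)+\sum_{l\le j-2}\pi_l\{g(t_{j-l})-g(t_{j-l-1})\}-\sum_{l\ge j}\pi_l'X_{j-l}-\epsilon_01(j=1).$$
Each term has $L^q$ norm $O(j^{-1/2})$, so $\|y\|=O_p(n^{1/q-1/2})$. Now
$$\hat\epsilon(\vartheta)-\epsilon=[D/(1-z)]\,y-[1-D]\,\epsilon.$$
The matrix $[D/(1-z)]$ has norm at most $n_1$. The last vector has norm $O_p(n^{1/q}n_1^{1/q-1})$. This proves the second claim.

Toeplitz matrices of our kind commute, so $\hat\epsilon(\vartheta+h)=[\Psi]\hat\epsilon(\vartheta)$ with $\Psi=c_\vartheta/c_{\vartheta+h}$. Note that $\Psi_0=1$. Let $\Lambda_l=O(1/l)$ be the coefficients of $-\nabla_\vartheta\log c_\vartheta(z)$. By (A.1) and Cauchy's estimate, for $|h|\le1/(2\log n)$ and $1\le l\le n$,
$$|\Psi_l|\le C|h|(\log n)/l,\qquad|\Psi_l-h^{\mathsf T}\Lambda_l|\le C|h|^2(\log n)^2/l. \tag{A.9}$$
Hence $[\Psi-1]$ has norm at most $C|h|\log^2n$, and the last claim follows. □

**Proof of Theorem 1.** (i) Multiply the signs in the $l$th class by a further random sign $y_l$. This does not change the law of $T$. Listing each row together with its negative, we may write
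$$T=\max_{i\le2m}\sum_{l=1}^LB_{il}y_l,$$
where the class sums $B_{il}$ depend only on $\xi$.

By the Paley–Zygmund inequality, $P(|B_{il}|\ge\lambda/2)\ge3/16$, independently over $l$. Apply Hoeffding's inequality first to $\xi$ and then to $y$. Outside an event of probability $4me^{-L/128}$, every row then has at least $L/32$ indices $l$ with $B_{il}y_l\le-\lambda/2$.

Fix $\xi$ and let $\mathcal A=\{y:T\le x\}$. Write $y^{(l)}$ for $y$ with its $l$th sign reversed. If $x-\lambda<T\le x$ and the exceptional event does not occur, then $y^{(l)}\notin\mathcal A$ for at least $L/32$ values of $l$. We claim that
$$\sum_lP(y\in\mathcal A,\ y^{(l)}\notin\mathcal A)\le\{2L\log(2m+1)\}^{1/2}. \tag{A.10}$$

For $y\notin\mathcal A$, let $i(y)$ be the first row whose sum exceeds $x$, and put $\varphi_l(y)=\operatorname{sgn}B_{i(y),l}$. Put $\varphi_l=0$ on $\mathcal A$. Let $y^+$ and $y^-$ differ only in coordinate $l$, where they equal $1$ and $-1$. Consider the difference $\varphi_l(y^+)-\varphi_l(y^-)$.

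- If exactly one of the two points is in $\mathcal A$, the difference is one.
- If both are in $\mathcal A$, or if $i(y^+)=i(y^-)$, it is zero.
- Otherwise the earlier of the two rows exceeds $x$ at only one of the points. Then $\varphi_l(y^+)=1$ or $\varphi_l(y^-)=-1$, so the difference is non-negative.

The left-hand side of (A.10) is therefore at most
$$E\sum_l\varphi_l(y)y_l\le E\max\Big\{0,\ \max_i\sum_l\operatorname{sgn}(B_{il})y_l\Big\}.$$
The sub-Gaussian maximal inequality now gives (A.10). Thus
$$P(x-\lambda<T\le x)\le C\omega+4me^{-L/128}.$$
We may assume that $\omega$ is small, and then the second term is absorbed by the first.

(ii) Let $F$ be the distribution function of $T$, and let $F^*$ be the conditional distribution function that defines $\hat q$. Form the maxima with signs $\xi^*$ from $A$ and from $\hat A$. Off $\mathcal B$, Hoeffding's inequality shows that they differ by more than $\lambda/2$ with conditional probability at most $1/(2m)$.

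By (i), both $F^*(\hat T)$ and $F^*(\hat T-)$ are then within $C(\omega+1/m)$ of $F(T)$. The event $\{\hat T\le\hat q\}$ contains $\{F^*(\hat T)<1-\alpha\}$ and is contained in $\{F^*(\hat T-)\le1-\alpha\}$. Finally, the atoms of $F$ have mass at most $C\omega$, so the distribution function of $F(T)$ is within $C\omega$ of the uniform one. □

**Proof of Theorem 2.** Let $E|\epsilon_0|^q<\infty$ with $2<q\le4$. Let $d_l=O(l^{\delta-2})$ be the coefficients of $(1-z)c_\vartheta(z)$.

*First step.* Expand $\sum_j\nabla Y_j\nabla Y_{j+h}$. The trend contributes $O(1)$ in $L^1$. For $l'\ne l+h$, the sum $\sum_j\epsilon_{j-l}\epsilon_{j+h-l'}$ is a martingale with $L^{q/2}$ norm $O(n^{2/q})$. For $l'=l+h$, it differs from $\|\epsilon\|^2$ by $O(l+h+1)$ in $L^1$. Hence, uniformly in $h\ge0$,
$$E\Big|\sum_j\nabla Y_j\nabla Y_{j+h}-\|\epsilon\|^2\sum_ld_ld_{l+h}\Big|\le Cn^{2/q}.$$
By the ergodic theorem, the first criterion evaluated at $\vartheta$ is $O_p(n^{2/q-1})$.

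The autocorrelations determine the outer function $c_\vartheta$, normalized by $c_\vartheta(0)=1$, and hence $\vartheta$. The components of $\nabla_\vartheta\log c_\vartheta$ are, up to sign, $\log(1-z)$, $z^i/\phi(z)$ and $z^i/\psi(z)$. They vanish at zero, and they are linearly independent because $\phi$ and $\psi$ are coprime and of the stated degrees. So no non-trivial combination of them has constant real part on the unit circle. This means that the derivative of $(\rho_{\vartheta'}(h))_h$ at $\vartheta$ is injective.

By compactness, for some finite $h_0$,
$$\sum_{h\le h_0}2^{-h}|\rho_{\vartheta'}(h)-\rho_\vartheta(h)|\ge c|\vartheta'-\vartheta|.$$
Thus $\check\vartheta-\vartheta=O_p(n^{2/q-1})$.

*Second step.* With high probability $\vartheta$ is feasible, and $h=\hat\vartheta-\vartheta$ satisfies $|h|\le2(\log n)^{-4}$. Put $\varrho(x)=(1+x^2)^{1/2}$, $x=\hat\epsilon(\vartheta)$ and $y=[\Psi-1]x$, with $\Psi$ as in (A.9). Then
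$$\sum_j\{\varrho(x_j+y_j)-\varrho(x_j)\}\le0. \tag{A.11}$$

The function $\varrho'$ is odd, bounded and Lipschitz. For $l\ge1$, the martingale $\sum_j\varrho'(\epsilon_j)\epsilon_{j-l}$ has $L^2$ norm $O(\sqrt n)$. By Lemma A.6, replacing $\epsilon$ by $x$ changes it by $O_p(n^{5/6+\eta})$, uniformly in $l$. With (A.9), and since $\eta$ is arbitrary,
$$\Big|\sum_j\varrho'(x_j)y_j\Big|=|h|\,O_p(n^{5/6+\eta}). \tag{A.12}$$

Let $U_j=\sum_{l\ge1}\Lambda_l\epsilon_{j-l}$. Its covariance matrix is non-singular, by the linear independence above. Lemma A.6 and (A.9) give
$$\sum_j(y_j-h^{\mathsf T}U_j)^2=|h|^2o_p(n).$$
Choose $a$ so large that $E\{U_0U_0^{\mathsf T}1(|U_0|\le a,|\epsilon_0|\le a)\}$ is positive definite. Among the indices with $|U_j|\le a$ and $|\epsilon_j|\le a$, all but $o_p(n)$ satisfy $|x_j|\le a+1$ and $|y_j|\le1$. At those indices,
$$\varrho(x_j+y_j)-\varrho(x_j)-\varrho'(x_j)y_j\ge cy_j^2.$$
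At all other indices the left-hand side is non-negative. By the ergodic theorem, its sum is at least $cn|h|^2$ with high probability. Together with (A.11) and (A.12), this proves (3.1). □

**Proof of Theorem 3.** *The Gaussian factor.* Let $\kappa>2$ and put
$$Z^*=\sigma s_n\max_{i\in I_n}|\zeta(i/N)|.$$
By Lemmas A.1(ii) and A.5, $G_n(x)=P(Z^*\le x)+o(1)$ uniformly in $x$.

The spectral density of $\zeta$ is proportional to $|\omega|^{-2\delta}|\hat K_*(\omega)|^2$, where $\hat K_*(\omega)=O(1/|\omega|)$ is the Fourier transform of $K_*$. So $\zeta$ is Hölder continuous in mean square, and $E\sup_{[0,1]}|\zeta|<\infty$. By the Borell–TIS inequality,
$$\sup_{u\in\mathcal U}|\zeta(u)|\le\sqrt{2\log U}+O_p(1) \tag{A.13}$$
for any deterministic set $\mathcal U$ covered by $U$ unit intervals.

Since $K_\delta(u)=O(u^{\delta-1})$, the Cauchy–Schwarz inequality gives $r_\zeta(h)=O(h^{\delta-1/2})$. Slepian's inequality at widely spaced integer points, together with (A.13), yields $Z^*/u_n\to1$ in probability.

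If $K(1)=0$, then $\hat K_*(\omega)=O(\omega^{-2})$, so $r_\zeta(h)=1-\lambda_2h^2/2+o(h^2)$. Theorem 11.1.5 of Leadbetter, Lindgren and Rootzén (1983) applies to such a process when $r_\zeta(h)\log h\to0$. It states that
$$P\Big(\sup_{[0,T]}|\zeta|\le u\Big)\to e^{-y}\quad\text{if }T\to\infty\text{ and }T\lambda_2^{1/2}\pi^{-1}e^{-u^2/2}\to y.$$
Here $T\sim1/b$, and restriction to the grid changes the supremum by $O_p(N^{-1}\sqrt{\log n})$. This gives (4.4).

It remains to prove (4.3). By passing to subsequences, we need only treat the following two cases.

*Case 1: $\kappa\le2$, or $f_n/u_n\to\infty$.* Take $\tau=a_n(\log n)^{-3}$ and $y_j=\epsilon_j^21(|\epsilon_j|\le\tau)$. By Lemma A.3(ii), with high probability,
$$\max_i\sum_{j=1}^nv_{i-j}^2y_j\le C(s_n^2Ey_0+\gamma_n^2\tau^2\log^3n).$$
By Hoeffding's inequality, given the magnitudes, the terms of (2.1) with $j\ge1$ and $|\epsilon_j|\le\tau$ contribute
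$$O_p\{s_n(Ey_0\log n)^{1/2}+f_n/\log n\},$$
uniformly in $i$.

If $\kappa>2$, the first term is $O(u_n)=o(f_n)$. If $\kappa\le2$, it is also $o(f_n)$, because $Ey_0\le Ca_n^2n^{-1}\log n$ and $s_n^2\le CN\gamma_n^2$. By Lemmas A.2 and A.4, $M_n/f_n$ has the Fréchet limit. This is equivalent to (4.3), since $G_n(yf_n)\to1$ for every $y>0$.

*Case 2: $\kappa>2$, and $f_n/u_n$ has a finite limit.* Take $\tau=(s_n/\gamma_n)(\log n)^{-6}$. Then $\tau\ge a_n/\mathrm{pl}(n)$. Condition on all magnitudes, on the signs of the exceedances and on the innovations before time one. The vector
$$V_i=(\sigma s_n)^{-1}\sum_{j=1}^nv_{i-j}\epsilon_j1(|\epsilon_j|\le\tau),\qquad i\in I_n,$$
is then a sum of independent centred vectors with entries $O(\log^{-6}n)$.

Apply Lemma A.3(ii) with $e_j=v_{i-j}v_{i'-j}/s_n^2$, for all pairs $i,i'$. We have $\sum|e_j|\le1$ and $\Delta=O(\log^{-9}n)$. Both $\sigma^2-Ey_0$ and $s_n^{-2}\sum_{j\le0}v_{i-j}^2$ are $O(n^{-c})$. Hence, with high probability, all conditional covariances of $V$ are within $\log^{-4}n$ of those of $\zeta(i/N)$.

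Translates of rectangles are rectangles. By Lemma A.5, we may therefore replace $V_i$ by $\zeta(i/N)$, with $\zeta$ independent of the innovations, at a uniform cost of $o(1)$ in the distribution function of $M_n$. By Lemma A.2, the resulting variable is
$$\max_{i\in I_n}|\sigma s_n\zeta(i/N)+\Xi_i|+O_p(n^{-c}s_n). \tag{A.14}$$

Let $\mathcal Z$ be the set of $i\in I_n$ within $N(\log n)^a$ of an exceedance. For a large constant $a$, Lemma A.1(i) and (A.5) give $\max_{i\notin\mathcal Z}|\Xi_i|=O_p(s_n/\log n)$. The set $\mathcal Z/N$ is independent of $\zeta$ and, with high probability, is covered by $\mathrm{pl}(n)$ unit intervals. By (A.13),
$$\max_{i\in\mathcal Z}|\zeta(i/N)|=O_p(\sqrt{\log\log n}).$$
In particular, $Z^*$ is attained outside $\mathcal Z$ with high probability. So (A.14) equals
$$\max\{Z^*+O_p(s_n/\log n),\ \Xi^*+o_p(u_n)\},$$
where $Z^*$ and $\Xi^*$ are independent. By (A.8), the first error term can be ignored.

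If $f_n/u_n$ has a positive limit, then $\tau=o(a_n)$. By Lemma A.4, $\Xi^*/f_n$ has a continuous limit law, so the second error term can be ignored too. Independence gives (4.3).

If $f_n/u_n\to0$, then $\Xi^*=o_p(u_n)$ by Lemma A.4, so $P(M_n\le x)=G_n(x)+o(1)$ uniformly. This is again (4.3), because $G_n(u_n/2)\to0$ and the Fréchet factor tends to one uniformly on $x\ge u_n/2$. □

**Proof of Theorem 4.** Condition on the magnitudes and apply Theorem 1 with
$$A_{ij}=v_{i-j}|\epsilon_j|,\qquad\hat A_{ij}=\hat v_{i-j}|\hat\epsilon_j|,\qquad\hat T=\max_{i\in I_n}|\hat g^{(\nu)}(t_i)-g^{(\nu)}(t_i)|.$$
As classes, take the residue classes modulo $L=\lceil\log^2n\rceil$.

By Lemma A.1(iii), for each $i$ and each class there are at least $cN/L$ indices $j$ with $|v_{i-j}|\ge c\gamma_n$. By Assumption 3 and Azuma's inequality, at least a fraction $c_*/2$ of them have $|\epsilon_j|\ge c_*$. This holds for all $i$ and all classes outside an event of probability at most $nL\exp(-cN/L)$. We may thus take
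$$\lambda=c\gamma_n(N/L)^{1/2}\asymp s_n/\log n,\qquad\omega=O\{(\log n)^{-1/2}\}.$$

Lemma A.2 and (4.6) give $|\hat T-T|=o_p(\lambda)$. By Lemmas A.1(iii) and A.6 and by (3.1), every row of $\hat A-A$ has norm at most
$$C\gamma_n\big(\|\hat\epsilon-\epsilon\|+|\hat\vartheta-\vartheta|\,\|\epsilon\|\log n\big)=O_p(\gamma_nn^{1/3+\eta}).$$
For small $\eta$ this is $o_p(\lambda/\sqrt{\log n})$, because $N\ge n^{2/3+\eta_0}$. Hence $P(\mathcal B)\to0$, and Theorem 1(ii) gives the result. The bounds depend on the trend and on the law of the innovations only through the stated constants and (3.1). □

**Proof of Theorem 5.** By Lemma A.6, with high probability $\max_j|\hat\epsilon_j-\epsilon_j|\le\tau_n/2$. Then $\chi(\epsilon_j)$ and $\chi(\hat\epsilon_j)$ both vanish outside $\mathcal J=\{j:|\epsilon_j|>\tau_n/2\}$. By Lemma A.3(ii), with high probability and for all $i$,
$$\sum_{j\in\mathcal J}\bar v_{i-j}^2\le4\tau_n^{-2}\sum_{j=1}^n\bar v_{i-j}^2\min(\epsilon_j^2,\tau_n^2)\le C\tau_n^{-2}s_n^2.$$
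The function $\chi$ is Lipschitz. The Cauchy–Schwarz inequality and Lemmas A.1(iii) and A.6 therefore give
$$\max_i\Big|\sum_j\{v_{i-j}\chi(\epsilon_j)-\hat v_{i-j}\chi(\hat\epsilon_j)\}\Big|=O_p(s_n\tau_n^{-1}n^{1/3+\eta})=O_p(n^{-c}s_n).$$
Together with Lemma A.2, this shows that, uniformly in $i\in I_n$,
$$\tilde g^{(\nu)}(t_i)-g_b^{(\nu)}(t_i)=\sum_{j=1}^nA_{ij}\xi_j+O_p(n^{-c}s_n),\qquad A_{ij}=v_{i-j}\min(|\epsilon_j|,\tau_n).$$

The entries $A_{ij}/s_n$ are $O(\log^{-6}n)$. The covariance calculation in Case 2 above applies with $y_j=\min(\epsilon_j^2,\tau_n^2)$. By Lemma A.5, the conditional distribution function of $T=\max_i|\sum_jA_{ij}\xi_j|$, given the magnitudes, is uniformly within $o_p(1)$ of $G_n$. With (A.8), this proves the first claim.

The proof of Theorem 4 now applies with $\hat A_{ij}=\hat v_{i-j}\min(|\hat\epsilon_j|,\tau_n)$ and gives the coverage. The maxima formed from $\hat A$ and from $A$ with the signs $\xi^*$ differ by $o_p(s_n)$. Since $G_n$ concentrates at $u_n$, we obtain $\tilde q/u_n\to1$ in probability. □

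**Proof of Theorem 6.** As in Bahadur and Savage (1956), we hide a mean behind a jump that may fail to occur.

In this proof let $N=\lceil n^{(k+1/q)/(k+1-\delta)}\rceil$ and $b=N/n$. Then
$$b\to0,\qquad b^kN^{1-\delta}\asymp n^{1/q},\qquad b^{k-\nu}\asymp n^{-R(q)}.$$
Choose a smooth function $\varphi_0$, supported in $(-1,1)$, with $\varphi_0^{(\nu)}(0)=1$. Put $\varphi(u)=\varphi_0(u)-\varphi_0(u-2)$. For $t_i\in[\frac13,\frac23]$ and a small constant $c_1$, the function
$$g_i(t)=c_1b^k\varphi\{(t-t_i)/b\}$$
belongs to $\mathcal G$, and $g_i^{(\nu)}(t_i)=c_1b^{k-\nu}$.

With $\pi_l$ as in Lemma A.6, put $\mu_d=c_1b^k\sum_{l\ge0}\pi_l\varphi\{(d-l)/N\}$. Applying the filter (1.2) to $(\mu_{j-i})_j$ gives $(g_i(t_j))_j$. We bound $\mu_d$ in three ranges.

- For $d<-N$, $\mu_d=0$.
- For $-N\le d\le6N$, summation by parts and (A.1) give $|\mu_d|\le Cc_1b^kN^{-\delta}$.
- For $d>6N$, the identity $\sum_l\varphi(l/N)=0$ gives $|\mu_d|\le Cc_1b^kN^2d^{-2-\delta}$.

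Hence $a:=\sum_d|\mu_d|\le Cc_1n^{1/q}$.

Draw $i$ uniformly from the admissible indices. Given $i$, construct $y_1,\dots,y_n$ successively. If no jump has occurred before time $j$, let one occur with probability $p_j=|\mu_{j-i}|/(2a)$. Put
$$y_j=-\mu_{j-i}(1-p_j)/p_j\ \text{ if it occurs},\qquad y_j=\mu_{j-i}\ \text{ otherwise}.$$
After a jump, and outside $1\le j\le n$, put $y_j=0$.

The $y_j$ are martingale differences. Given $i$, there is no jump with probability at least $\frac12$. A jump has modulus at most $2a$, so
$$E(|y_j|^q\mid i)\le2(2a)^{q-1}|\mu_{j-i}|.$$
Averaging over $i$ gives $E|y_j|^q\le Ca^q/n\le1$ for small $c_1$. Thus $\epsilon_j=z_j+y_j$, with $(z_j)$ independent of this construction, has a law in $\mathcal P_q$.

Let $P_i$ be the law of the data under the trend $g_i$ and the innovations $z_j$. Under the trend zero and the innovations $\epsilon_j$, the law of the data dominates one half of the average of the $P_i$. So for some $i$, the band fails to cover the zero function with $P_i$-probability at most $2\alpha$. It fails to cover $g_i^{(\nu)}$ with $P_i$-probability at most $\alpha$. With $P_i$-probability at least $1-3\alpha$, the interval $C_{n,i}$ therefore contains both $0$ and $c_1b^{k-\nu}$. □
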